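# Failure of the Global Heymann Lemma for Nonlinear Observers on ℝⁿ with a Complete Riemannian Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanfelice and Praly obtain observers that contract a Riemannian distance from two conditions: differential detectability and geodesic monotonicity of the output. They asked whether, for a differentially detectable system with totally geodesic output level sets, output injection can always make both conditions hold for a single output, in analogy with Heymann's lemma. We show that the answer is negative when the conditions are required on the whole space with a complete metric, and that it may be impossible to remove even one output. For every $p\ge2$, we construct a smooth system that satisfies both conditions with $p$ outputs, but with no fewer after any output injection, even if the metric depends on the injected signal. A polynomial example also resists every dynamic extension, provided the new output is scalar or has constant rank. In the other direction, assume a complete metric and an output that is a surjective submersion with connected level sets. Then one output suffices on every bounded set, with a metric depending on the injected signal, and on $\mathbb R^n$ if the orthogonal distribution is involutive. With one unmeasured state, involutivity is also necessary for the global reduction to hold for all systems certified by a given metric.

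## I. Introduction

### A. Background

Consider a system
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^p. \tag{1}$$
In [1]–[3], Sanfelice and Praly design observers for (1) from a complete Riemannian metric $P$ that meets two conditions on an open set $\Omega$. We keep their labels.

**A2** (differential detectability). For some $q>0$ and some continuous $\rho\ge0$,
$$\mathcal L_fP\le\rho\,dh\otimes dh-qP\quad\text{on }\Omega .$$

**A3** (geodesic monotonicity). There is a $C^3$ function $\wp\ge0$ on $\mathbb R^p\times\mathbb R^p$ with $\wp(y,y)=0$ and $d_1^2\wp(y,y)>0$ for $y\in h(\Omega)$, which has the following property. Let $\gamma$ be a geodesic in $\Omega$ that is minimizing on an open interval containing $s_3<s_4$. If $h(\gamma(s_3))\ne h(\gamma(s_4))$, then
$$\frac{d}{ds}\,\wp\big(h(\gamma(s)),h(\gamma(s_3))\big)>0\qquad\forall s\in(s_3,s_4).$$

Here $\mathcal L$ is the Lie derivative and $d_1^2$ is the Hessian in the first argument. When both conditions hold on $\mathbb R^n$, a gradient correction makes the distance between the state and its estimate decay exponentially, from any prescribed bound on the initial error and with an infinite gain margin [3, Theorem 1.1].

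### B. Motivation

Condition A3 is well understood when $p=1$. After a change of metric that preserves A2, it amounts to the vanishing of the second fundamental form of $h$, and there is a formula producing such metrics [3, Section III]. For $p>1$, this description is obtained in [3] under the additional hypothesis that the distribution orthogonal to the level sets of $h$ is involutive.

For linear systems, the dual of Heymann's lemma [4], [5] turns an observable system into one observable from a single output, by means of output injection. The conclusion of [3] asks for a nonlinear counterpart, which would make involutivity superfluous:

> **(Q1)** Suppose that A2 holds and the level sets of $h$ are totally geodesic. Can one find a vector field $F(x,u)$ with $F(x,h(x))=f(x)$, and a scalar function $\mathfrak h$, such that A2 and A3 hold for the system $\dot x=F(x,u)$ with output $\mathfrak h(h(x))$ and known input $u=y(t)$?

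Our $F(x,u)$ is written $\mathfrak f(x,h(x),u)$ in [3]. To our knowledge, (Q1) has not been answered. Note that no measurement is discarded, since all of $y$ remains available through $u$. Only the output entering A2 and A3 is reduced. We also study a much weaker request:

> **(Q2)** Can the number of outputs at least be lowered from $p$ to $p-1$?

### C. Contributions

1. In Theorem 3.1, we answer (Q1) and (Q2) negatively for every $p\ge2$, when $\Omega=\mathbb R^n$ and the metrics are complete. The new metric may depend on $u$. Our examples satisfy A2 and A3 with their $p$ outputs, so the lower bound $p$ is attained. One example is polynomial and excludes dynamic extensions of any order whose output is scalar or has constant rank.
2. In Proposition 3.3, we give the obstruction behind this bound. It is expressed through periodic solutions of (1), without reference to a metric.
3. In Theorems 4.1 and 4.2, we answer (Q1) positively in two cases, assuming that $P$ is complete and $h$ is a surjective submersion with connected level sets. The first is that of bounded $\Omega$, with a metric depending on $u$. The second is that of $\Omega=\mathbb R^n$ with an involutive orthogonal distribution.
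4. In Theorem 4.3 and Corollary 4.4, under the same assumptions, we prove a partial converse. For $n=p+1$, a metric admits the global reduction for all its systems if and only if its orthogonal distribution is involutive.

The closest earlier results are those of [1] and [3]. The convexity of level sets and the first variation estimate that we use come from [1]. Contracting reduced-order observers, which correspond to the involutive case, are studied in [2] and [6].

Three classical ideas also enter. Orthogonal transport between totally geodesic level sets is isometric [7], [8]. Our examples are built on Brockett's area integrator [9] and on the generation of Lie brackets by fast oscillations [10]. Finally, bounding a state in terms of its output is the theme of output-to-state stability [11].

## II. Preliminaries and Notation

All data other than $\rho$ and $\wp$ are smooth. We write $\mathfrak H(y)=h^{-1}(y)$. Vectors in $\ker dh$ are called *tangent*, and vectors $P$-orthogonal to $\ker dh$ are called *orthogonal*. The tangent component of $f$ is $f^{\rm tan}$.

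**Assumption H.** We have $p<n$, and $h$ is a surjective submersion with connected level sets. The metric $P$ is complete, the level sets are totally geodesic, and A2 holds on $\mathbb R^n$.

We make (Q1) and (Q2) precise using the input-dependent conditions of [3, Section IV-C and the appendix on input-dependent systems].

**Definition 2.1.** A *reduction of (1) to $r$ outputs on $\Omega$* consists of a vector field $F(x,u)$, a map $\mathfrak h:\mathbb R^p\to\mathbb R^r$, and a smooth family $(P_u)_{u\in\mathbb R^p}$ of complete metrics. We require $F(x,h(x))=f(x)$ and, with $\eta=\mathfrak h\circ h$, the following two conditions.

- **R2.** For some $q>0$ and some continuous $\rho(x,u)\ge0$,
$$\mathcal L_{F(\cdot,u)}P_u+\frac{\partial P_u}{\partial u}\dot u\le\rho\,d\eta\otimes d\eta-qP_u$$
for all $x\in\Omega$ and all $(u,\dot u)$ in $\mathfrak U=\{(h(\bar x),L_fh(\bar x)):\bar x\in\Omega\}$.
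- **R3.** For every $u$, Condition A3 holds on $\Omega$ for $\eta$ and $P_u$.

In an *extended reduction on $\mathbb R^n$*, the objects $F$, $\eta$ and $P_u$ are defined on some $\mathbb R^m=\mathbb R^n\times\mathbb R^{m-n}$. They satisfy
$$F((x,0),h(x))=(f(x),0),\qquad\eta(x,0)=\mathfrak h(h(x)),$$
and R2 and R3 hold on all of $\mathbb R^m$, with the set $\mathfrak U$ given by $\Omega=\mathbb R^n$. The case $m=n$ is an ordinary reduction.

Metrics independent of $u$ are a special case. As in [3], the function $\rho$, which determines the observer gain, does not depend on the unmeasured quantity $\dot u$.

We use two standard facts. First, for a vector field $Y$ and a geodesic $\gamma$,
$$\frac d{ds}P(Y,\gamma')=\frac12\,\mathcal L_YP(\gamma',\gamma'). \tag{2}$$
Second, let $M$ be a continuous field of symmetric forms, possibly with parameters, that is negative definite on $\ker dh$. By Finsler's lemma and a partition of unity, $M\le\rho\,dh\otimes dh$ for some continuous $\rho\ge0$. On a compact set, $\rho$ can be taken constant.

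Item 1 of the next lemma is essentially [1, Proposition A.3]. We prove it because no rank assumption is made here.

**Lemma 2.2.** *Suppose A3 holds on $\mathbb R^m$ for a map $\eta:\mathbb R^m\to\mathbb R^r$.*

1. *If $\eta$ has the same value at both ends of a minimizing geodesic, it is constant along that geodesic.*
2. *If $r=1$, the rank of $d\eta$ is locally constant.*

*Proof.* Let $\gamma:[0,\ell]\to\mathbb R^m$ be as in item 1. Fix $s_3\in(0,\ell)$ and put $G(s)=\wp(\eta(\gamma(s)),\eta(\gamma(s_3)))$. At any $s\in(s_3,\ell)$, either A3 applies with some $s_4\in(s,\ell)$, or $G$ vanishes on $(s,\ell)$. In both cases $G'(s)\ge0$.

Letting $s_3\to0$, we find that $\wp(\eta(\gamma(s)),\eta(\gamma(0)))$ is nondecreasing. It vanishes at both ends, hence everywhere. Since $\eta(\gamma(0))$ is an isolated zero of $\wp(\cdot,\eta(\gamma(0)))$, item 1 follows.

Now suppose $d\eta(x)=0$. Choose $\delta>0$ such that all unit-speed geodesics with $\gamma(0)=x$ minimize on $(-\delta,\delta)$. The derivative in A3 vanishes at $s=0$. Hence $\eta(\gamma(s_3))=\eta(\gamma(s_4))$ whenever $-\delta<s_3<0<s_4<\delta$. So $\eta$ is constant near $x$, which proves item 2. ∎

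For $a\in\mathbb R^p$, let $X_a$ be the orthogonal vector field with $dh\,X_a=a$. The geometric content of the next lemma is known [7], [8]. A proof is given in Appendix A1.

**Lemma 2.3.** *Suppose Assumption H holds.*

1. *For every orthogonal field $Y$ and tangent vector $v$, we have $\mathcal L_YP(v,v)=0$. Consequently,*
$$\mathcal L_{f^{\rm tan}+Y}P(v,v)\le-qP(v,v).$$
2. *Each $X_a$ is complete, and its flow maps level sets isometrically onto level sets.*
3. *Let $\Theta_u(x)$ be the image of $x$ under the time-one flow of $X_a$ with $a=u-h(x)$. Then $(h,\Theta_u):\mathbb R^n\to\mathbb R^p\times\mathfrak H(u)$ is a diffeomorphism. At points with $y=u$, the differential of its inverse is $(a,v)\mapsto X_a+v$.*

## III. On the Number of Outputs That Must Be Kept

### A. Can an output always be removed?

**Theorem 3.1.** *Let $p\ge2$, and let $h$ be the projection onto the first $p$ coordinates.*

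1. *Let $n=2p-1$ or, if $p$ is even, $n=p+1$. There is a polynomial system (1), with all solutions bounded in forward time, for which one metric satisfies both Assumption H and A3 on $\mathbb R^n$. Moreover:*
   - *(a) it has no reduction to one output on $\mathbb R^n$, extended or not;*
   - *(b) in every reduction on $\mathbb R^n$, extended or not, for which $d\eta$ has constant rank near the origin, $d\mathfrak h(0)$ has rank $p$. In particular, $r\ge p$.*
2. *For $n=3p-1$, there is a smooth system (1) for which one metric satisfies both Assumption H and A3 on $\mathbb R^n$, and which has no ordinary reduction on $\mathbb R^n$ to fewer than $p$ outputs. No rank condition is imposed on $\mathfrak h$.*

The rank condition in (b) holds whenever $\eta$ is a submersion, which is the assumption made on outputs in [3].

The idea of the proof is as follows. Let the output run around a circle of radius $\varepsilon$ at angular speed $\varepsilon^{-3}$. It sweeps area at a rate of order $\varepsilon^{-1}$, so a stable filter driven by this area has a state of order $\varepsilon^{-1}$. If $d\mathfrak h$ collapses the plane of the circle to a line, the reduced output sweeps area at a bounded rate. Conditions R2 and R3 then force the state to stay bounded as $\varepsilon\to0$.

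### B. A Necessary Condition for a Reduction

**Definition 3.2.** Let $c\in h(\mathbb R^n)$, and fix any output coordinates near $c$. The plane spanned by independent vectors $a,b\in\mathbb R^p$ is *essential at $c$* if (1) has solutions $x_j$, periodic with periods $2\pi/N_j$, such that:

- (i) their outputs are $y_j(t)=c+\varepsilon_j(a\cos N_jt+b\sin N_jt)$, where $0<\varepsilon_j\to0$ and $N_j\varepsilon_j^3$ is bounded;
- (ii) $\min_t|x_j(t)|\to\infty$;
- (iii) at each point $u$ of each of these circles, every vector tangent to the circle is a value of $L_fh$ on $\mathfrak H(u)$.

**Proposition 3.3.** *Let $h$ be a submersion, and let $\Pi$ be a plane that is essential at $c=h(x_0)$. Consider an extended reduction on $\mathbb R^n$ for which $d\eta$ has constant rank near $o=(x_0,0)$. Then $d\mathfrak h(c)$ is injective on $\Pi$.*

*Proof.* Suppose instead that $d\mathfrak h(c)\Pi$ is contained in a line.

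*Step 1: the metric is constant along each circle.* Fix a point of $\mathbb R^m$, a point $u$ of the $j$th circle, and a vector $\tau$ tangent to the circle at $u$. By (iii), R2 holds with $\dot u=\lambda\tau$ for every real $\lambda$. Only one term depends on $\lambda$, and it does so linearly. Hence $(\partial P_u/\partial u)\tau=0$.

Thus, on the whole circle, $P_u$ equals $P^j:=P_{u_j}$, where $u_j=y_j(0)$. For $u$ on this circle, R2 gives
$$\mathcal L_{F(\cdot,u)}P^j(v,v)\le-qP^j(v,v)\qquad\forall v\in\ker d\eta . \tag{3}$$
Also, $P^j\to P_c$ uniformly on compact sets.

*Step 2: a comparison curve near $o$.* Let $r_0$ be the rank of $d\eta(o)$. Choose a linear map $\Lambda:\mathbb R^r\to\mathbb R^{r_0}$ that is injective on the range of $d\eta(o)$, and put $\bar\eta=\Lambda(\eta-\eta(o))$. By the constant rank theorem, $o$ has a neighborhood $V$ on which $\bar\eta$ is a submersion, $\ker d\bar\eta=\ker d\eta$, and the value of $\bar\eta$ determines that of $\eta$.

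For $(u,w)$ near $(c,0)$, consider the vector field on $V$ that is $P_u$-orthogonal to $\ker d\eta$ and is mapped to $w$ by $d\bar\eta$. Let $\sigma_u(w)$ be the value at time one of its solution starting at $o$. Then $\sigma$ is smooth and $\bar\eta(\sigma_u(w))=w$. If $r_0=0$, simply $\sigma_u=o$.

Let $\alpha_u(w)$ be $d\sigma_u(w)$ followed by the $P_u$-orthogonal projection onto $\ker d\eta$. The curve $s\mapsto\sigma_u(sw)$ is the solution just described, so
$$\alpha_u(sw)\,w=0\qquad\text{for }|s|\le1 . \tag{4}$$
In particular, $\alpha_u(0)=0$. For large $j$, define
$$w_j(t)=\Lambda\big(\mathfrak h(y_j(t))-\mathfrak h(c)\big),\qquad\chi_j(t)=\sigma_{u_j}(w_j(t)),\qquad\xi_j(t)=(x_j(t),0).$$
The curve $\chi_j$ has the same period as $\xi_j$ and tends uniformly to $o$. Since $h$ is open, each $y_j(t)$ equals $h(x)$ for some $(x,0)\in V$. This point has the same value of $\bar\eta$ as $\chi_j(t)$. Therefore
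$$\eta(\chi_j(t))=\mathfrak h(y_j(t))=\eta(\xi_j(t)). \tag{5}$$

Write $w_j=l_j+e_j$, where $l_j=\Lambda\,d\mathfrak h(c)(y_j-c)$. Taylor's formula gives, uniformly in $t$,
$$w_j=O(\varepsilon_j),\quad e_j=O(\varepsilon_j^2),\quad\dot l_j=O(N_j\varepsilon_j),\quad\dot e_j=O(N_j\varepsilon_j^2).$$
By our supposition, $l_j$ stays in a fixed line through $0$. So (4) gives $\alpha_{u_j}(l_j)\dot l_j=0$. The component of $\dot\chi_j$ along $\ker d\eta$ is therefore
$$\alpha_{u_j}(w_j)\dot w_j=\big[\alpha_{u_j}(w_j)-\alpha_{u_j}(l_j)\big]\dot l_j+\alpha_{u_j}(w_j)\dot e_j=O(N_j\varepsilon_j^3)=O(1). \tag{6}$$

*Step 3: the two curves come within a bounded distance.* Let $\ell_j$ be the minimum over $t$ of the $P^j$-distance between $\chi_j(t)$ and $\xi_j(t)$, attained at $t_j$. Suppose $\ell_j>0$. Let $\gamma:[0,\ell_j]\to\mathbb R^m$ be a unit-speed minimizing geodesic from $\chi_j(t_j)$ to $\xi_j(t_j)$. By (5) and Lemma 2.2, $\gamma'\in\ker d\eta$.

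Put $u=y_j(t_j)$, so that $\dot\xi_j(t_j)=F(\xi_j(t_j),u)$. Embed $\gamma$ in a smooth family of paths from $\chi_j(t)$ to $\xi_j(t)$. Their length is minimal at $t=t_j$, so the first variation formula gives
$$P^j\big(F(\xi_j,u),\gamma'(\ell_j)\big)=P^j\big(\dot\chi_j,\gamma'(0)\big).$$
On the other hand, integrating (2) and using (3),
$$P^j\big(F(\xi_j,u),\gamma'(\ell_j)\big)\le P^j\big(F(\chi_j,u),\gamma'(0)\big)-\frac q2\ell_j .$$
Hence
$$\frac q2\ell_j\le|F(\chi_j,u)|_{P^j}+|\alpha_{u_j}(w_j)\dot w_j|_{P^j}.$$
The right side is bounded, by (6) and because $(\chi_j,u)\to(o,c)$. So $\ell_j\le C$ for a constant $C$ independent of $j$.

*Step 4: contradiction.* The closed $P_c$-ball $K$ of center $o$ and radius $2C+2$ is compact. For large $j$, we have $P^j\ge P_c/4$ on $K$, and $\chi_j(t_j)$ is within $P_c$-distance $1$ of $o$. Any path from $\chi_j(t_j)$ that leaves $K$ then has $P^j$-length greater than $C$. Thus $\xi_j(t_j)\in K$, contradicting (ii). ∎

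**Remark 3.4.** This proof uses R3 only to join two points of a level set by a minimizing geodesic inside that set. This convexity is necessary for any observer with an infinite gain margin [1, Section II-C]. So the obstruction is not specific to gradient corrections.

### C. Construction of the Systems

Write $x=(y,z)\in\mathbb R^p\times\mathbb R^\nu$. Let $J(z)$ be a skew-symmetric $p\times p$ matrix, linear in $z$, with operator norm $\|J(z)\|\le|z|$. Define the $\nu\times p$ matrices $B(y)$ and $A(y)$ by
$$B(y)^\top z=J(z)y,\qquad A(y)=\frac{B(y)}{(1+|y|^2)^2}.$$
Then $B$ is linear in $y$, $\|B(y)\|\le|y|$, and $B(y)y=0$. The following lemma is proved in Appendix A2.

**Lemma 3.5.** *Let $\varphi$ and $g_0$ be arbitrary smooth maps. For the system*
$$\dot y=\varphi(y,z),\qquad\dot z=-z+g_0(y)+A(y)\varphi(y,z), \tag{7}$$
*with output $y$, the metric*
$$P=(\kappa^2+|z|^2)\,|dy|^2+|dz-A(y)\,dy|^2,\qquad\kappa=50, \tag{8}$$
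*satisfies Assumption H with any $q\in(0,2)$. It also satisfies A3 on the whole space, with $\wp$ the squared Euclidean distance.*

We choose $J$ with the following additional property:
$$\text{for each unit }v\in\mathbb R^p\text{ there is a unit }\beta\in\mathbb R^\nu\text{ with }J(\beta)^2v=-v. \tag{9}$$
For even $p$, we can take $\nu=1$ and $J(z)=zJ_0$, where $J_0$ is skew-symmetric and $J_0^2=-I$. For any $p$, we can take $\nu=p-1$ and
$$J(z)=\begin{pmatrix}0&-z^\top\\ z&0\end{pmatrix}.$$
Here $J(\beta)^2=-\operatorname{diag}(1,\beta\beta^\top)$, so (9) holds with $\beta$ parallel to the last $p-1$ components of $v$.

For $v$ and $\beta$ as in (9), the matrix $J(\beta)$ acts as a quarter turn on the plane $\Pi_v=\operatorname{span}(v,J(\beta)v)$. For $y\in\Pi_v$, the vector $B(y)J(\beta)y$ has norm at most $|y|^2$, and its inner product with $\beta$ is $|J(\beta)y|^2=|y|^2$. Hence
$$B(y)J(\beta)y=|y|^2\beta\qquad\forall y\in\Pi_v . \tag{10}$$

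*Proof of Theorem 3.1, item 1.* With $\omega=|z|^2\big(2-|J(z)y|^2\big)$, consider the polynomial system
$$\dot y=(1+|y|^2)^2\,\omega\,J(z)y,\qquad\dot z=-z+\omega\,B(y)J(z)y . \tag{11}$$
It has the form (7), so Lemma 3.5 applies. Its solutions are bounded in forward time, because
$$\frac d{dt}|y|^2=0,\qquad\frac d{dt}|z|^2=-2|z|^2\big(1-|J(z)y|^2\big)^2 .$$

Fix a unit vector $v$, and take $\beta$ from (9). For $\varepsilon>0$, put $N=(1+\varepsilon^2)^2\varepsilon^{-3}$ and
$$y(t)=\varepsilon\big(v\cos Nt+J(\beta)v\sin Nt\big),\qquad z(t)=\beta/\varepsilon .$$
Along this curve, $|J(z)y|=1$ and $\omega=\varepsilon^{-2}$. By (10), it solves (11). As $\varepsilon\to0$, these solutions satisfy (i) and (ii) of Definition 3.2 with $c=0$.

If $u$ is on the circle and $z=\lambda\beta$, then
$$L_fh=(1+\varepsilon^2)^2\lambda^3(2-\lambda^2\varepsilon^2)\,J(\beta)u .$$
The coefficient takes every real value as $\lambda$ varies, which gives (iii).

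Thus every unit vector lies in a plane that is essential at $0$. By Proposition 3.3, $d\mathfrak h(0)$ is injective, which is (b). Statement (a) follows from (b) and item 2 of Lemma 2.2. ∎

**Example 3.6.** For $p=2$, system (11) is
$$\begin{pmatrix}\dot y_1\\ \dot y_2\end{pmatrix}=(1+|y|^2)^2z^3(2-z^2|y|^2)\begin{pmatrix}-y_2\\ y_1\end{pmatrix},\qquad\dot z=-z\,(1-z^2|y|^2)^2 .$$
So (Q1) already has a negative answer on $\mathbb R^3$, with a single unmeasured state.

To dispense with the rank condition, we add states that let the center of the circles move.

*Proof of Theorem 3.1, item 2.* Take $\nu=p-1$. The map $\bar y=y/(1+|y|^2)$ gives coordinates on the ball $|y|<1$. Since $B(y)y=0$, we have $A(y)\,dy=B(\bar y)\,d\bar y$. Add a state $w\in\mathbb R^p$, and set
$$e=\bar y-w,\qquad\zeta=z-B(w)e .$$
Consider the system
$$\dot y=\varphi,\qquad\dot z=-z+A(y)\varphi,\qquad\dot w=-w+\bar y .$$
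Using a cutoff in $y$, choose a smooth $\varphi(y,z,w)$ such that $\dot{\bar y}=e+|\zeta|^2J(\zeta)e$ whenever $|y|<1/2$. Lemma 3.5 applies, with $(z,w)$ in place of $z$ and with the matrix $J(z,w):=J(z)$.

For $|y|<1/2$, the linearity of $B$ and the identity $B(e)e=0$ give
$$\dot w=e,\qquad\dot e=|\zeta|^2J(\zeta)e,\qquad\dot\zeta=-\zeta+B(e)\dot e .$$
Work in the coordinates $\bar y$, and let $c$ be any point of this smaller ball. By (10), for small $\delta>0$ there is a periodic solution
$$\zeta=\beta/\delta,\qquad e=\delta\exp\!\big(tJ(\beta)/\delta^3\big)v,\qquad w=c-\delta^3J(\beta)e .$$
Its output $\bar y=w+e$ runs around a circle in $c+\Pi_v$, with center $c$, radius $\delta\sqrt{1+\delta^6}$ and angular speed $\delta^{-3}$. Also, $\min_t|z|\to\infty$ as $\delta\to0$. After a time shift, (i) and (ii) hold. So does (iii), because at $\zeta=0$ the velocity $\dot{\bar y}=e$ is arbitrary on each level set. Hence every $\Pi_v$ is essential at every such $c$.

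Given an ordinary reduction, choose $c$ where the rank of $d\mathfrak h$ is maximal over this ball. The rank is then constant near $c$, so $d\eta$ has constant rank near $\mathfrak H(c)$. By Proposition 3.3, $d\mathfrak h(c)$ is injective. Thus $r\ge p$. ∎

## IV. On Reduction to a Single Output

We now show that the failure above requires both an unbounded set and a non-involutive distribution. Write $y=(y_1,y_*)$ and $u=(u_1,u_*)$ in $\mathbb R\times\mathbb R^{p-1}$, and take $\mathfrak h(y)=y_1$.

Both constructions use a Riemannian product with $dy_1^2$ as one factor. Then $y_1$ is affine along geodesics, so R3 holds with $\wp$ the squared difference.

### A. Reduction on Bounded Sets

**Theorem 4.1.** *Suppose Assumption H holds with rate $q$, and let $0<q'<q$. On every bounded open set $\Omega$, system (1) has a reduction to the output $y_1$ with rate $q'$. The metrics $P_u$ may depend on $u$, but they do not depend on $\Omega$.*

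*Proof.* For each $u$, use the coordinates $(y,\zeta)=(h,\Theta_u)$ of Lemma 2.3. Let
$$P_u=|dy|^2+\Theta_u^*P .$$
This is the product of Euclidean space and the complete manifold $\mathfrak H(u)$. In the same coordinates, define $F_k(\cdot,u)$ by
$$\dot y=L_fh(\zeta)-k\,(0,\,y_*-u_*),\qquad\dot\zeta=f^{\rm tan}(\zeta).$$
Both objects are smooth in $(x,u)$. Item 3 of Lemma 2.3 gives $F_k(x,h(x))=f(x)$. Put
$$M=\mathcal L_{F_0(\cdot,u)}P_u+\frac{\partial P_u}{\partial u}\dot u+q'P_u ,$$
where the derivative in $u$ is taken at fixed $x$.

Let $v\in\ker dh$. Since $\Theta_u$ is isometric on level sets, $P_u(v,v)=P(v,v)$ for all $u$. So the middle term of $M$ vanishes on $v$. Moreover,
$$\mathcal L_{F_0(\cdot,u)}P_u(v,v)=\mathcal L_{f^{\rm tan}}P(d\Theta_uv,d\Theta_uv)\le-qP(v,v).$$
Thus $M$ is negative definite on $\ker dh$.

The closure of $\Omega\times\mathfrak U$ is compact, so $M\le C|dy|^2$ there for some $C\ge0$. Finally,
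$$\mathcal L_{F_k(\cdot,u)}P_u=\mathcal L_{F_0(\cdot,u)}P_u-2k|dy_*|^2 .$$
Hence R2 holds with $\rho=C$ whenever $k\ge C/2$. ∎

### B. Global Reduction in the Involutive Case

On $\mathbb R^n$, a constant gain may not dominate the coupling terms, since no growth condition is imposed on $f$. We compensate by shrinking the metric in the directions $y_*$.

**Theorem 4.2.** *Suppose Assumption H holds with rate $q$, and the orthogonal distribution is involutive. For every $0<q'<q$, system (1) has a reduction to the output $y_1$ on $\mathbb R^n$, with rate $q'$ and a metric independent of $u$.*

*Proof.* The brackets $[X_a,X_b]$ are both tangent and orthogonal, so they vanish. Let $Z=\mathfrak H(0)$, with its induced complete metric $R$. In the coordinates $(y,\zeta)=(h,\Theta_0)$, we then have $X_a=(a,0)$. By Lemma 2.3, system (1) reads
$$\dot y=\varphi(y,\zeta),\qquad\dot\zeta=g(y,\zeta),\qquad\text{with}\quad\mathcal L_{g(y,\cdot)}R\le-qR .$$

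Fix $\zeta_0\in Z$, and define the locally bounded function
$$S(\zeta)=1+\max_{|u|\le d_R(\zeta,\zeta_0)}\big(|g(u,\zeta)|+\|\partial_\zeta\varphi(u,\zeta)\|\big).$$
Choose a smooth $\psi>0$ on $Z$ with $\psi+|d\psi|\le1/S$. For instance, take $\psi=\sum_{i\ge1}c_i\chi_i$. Here $(\chi_i)$ is a locally finite partition of unity with compact supports, and $c_i>0$ satisfies $c_iS(\chi_i+|d\chi_i|)\le2^{-i}$.

The metric
$$\tilde P=dy_1^2+\psi(\zeta)^4|dy_*|^2+R$$
is complete. Indeed, along a path of finite length, $\zeta$ stays in a compact set, so $\psi$ is bounded below and $y$ is bounded.

With $e=y_*-u_*$ and a function $k(u)>0$ to be chosen, define $F$ by
$$\dot y=\varphi(u,\zeta)-\Big[k(u)(1+|e|^2)+\frac2{\psi(\zeta)}\Big](0,e),\qquad\dot\zeta=g(u,\zeta).$$
It equals $f$ when $u=y$. For $v=(0,v_*,v_\zeta)$, put $a=\psi^2|v_*|$ and $b=|v_\zeta|_R$. Differentiating, and dropping the nonpositive term $-4k\psi^4(e\cdot v_*)^2$, we obtain
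$$\mathcal L_F\tilde P(v,v)\le\Big[\frac{4(|d\psi||g|-1)}{\psi}-2k(1+|e|^2)\Big]a^2+\big(2\psi^2\|\partial_\zeta\varphi\|+4|d\psi||e|\big)ab-qb^2 .$$

Consider the two quantities $4(|d\psi||g|-1)/\psi$ and $2\psi^2\|\partial_\zeta\varphi\|$, evaluated at $(u,\zeta)$. When $d_R(\zeta,\zeta_0)\ge|u|$, they are at most $0$ and $2$, respectively. For bounded $u$, the remaining $\zeta$ lie in a compact set. So they have a common smooth upper bound $C(u)\ge4$, independent of $\zeta$.

Fix $\delta\in(0,q-q')$. The cross term is at most
$$C(1+|e|)\,ab\le\delta b^2+\frac{C^2(1+|e|^2)}{2\delta}a^2 .$$
With $2k=q+C+C^2/(2\delta)$, we get $\mathcal L_F\tilde P(v,v)\le-(q-\delta)\tilde P(v,v)$. Thus $\mathcal L_F\tilde P+q'\tilde P$ is negative definite on $\ker dy_1$, and Finsler's lemma gives R2. ∎

### C. Is involutivity necessary?

The particular metric (8) is not the cause of the negative answer to (Q1), as the next result shows.

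**Theorem 4.3.** *Suppose Assumption H holds and, for some $a,b,c\in\mathbb R^p$, the field $[X_a,X_b]$ has no zero on $\mathfrak H(c)$. Then there is a smooth vector field $\tilde f$ that satisfies Assumption H with the same $h$ and $P$, and has no reduction to one output on $\mathbb R^n$, extended or not.*

*Proof.* By bilinearity, we may take $a$ and $b$ orthonormal. Put
$$y_\varepsilon(t)=c+\varepsilon\big(a\cos(t/\varepsilon^3)+b\sin(t/\varepsilon^3)\big),$$
and consider
$$\dot x=f^{\rm tan}(x)+X_{\dot y_\varepsilon(t)}(x),\qquad x(0)\in\mathfrak H(y_\varepsilon(0)). \tag{12}$$
Its solutions have output $y_\varepsilon$. Let $Z=\mathfrak H(0)$, with its induced metric $R$. By Lemma 2.3, the coordinate $\zeta=\Theta_0(x)$ obeys a periodic equation $\dot\zeta=G(t,\zeta)$ with $\mathcal L_GR\le-qR$.

By (2) and the first variation formula, the distance from $\zeta(t)$ to a fixed point $\zeta_0$ grows at a rate of at most $|G(t,\zeta_0)|$. So solutions exist for all positive time. The period map is a strict contraction of the complete space $Z$. Hence (12) has a solution $x_\varepsilon$ of period $2\pi\varepsilon^3$.

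We claim that $\min_t|x_\varepsilon(t)|\to\infty$ as $\varepsilon\to0$. In the time $\tau=t/\varepsilon^3$, equation (12) is
$$\frac{dx}{d\tau}=\varepsilon(-X_a\sin\tau+X_b\cos\tau)+\varepsilon^3f^{\rm tan}.$$
If the claim fails, then along a subsequence the entire orbit converges to a point $x_\infty\in\mathfrak H(c)$. With the fields evaluated at $x(0)$,
$$x(\tau)=x(0)+\varepsilon\big((\cos\tau-1)X_a+\sin\tau\,X_b\big)+O(\varepsilon^2).$$
Substituting this in the equation and integrating over one period gives
$$0=x(2\pi)-x(0)=\pi\varepsilon^2[X_a,X_b](x(0))+O(\varepsilon^3).$$
So $[X_a,X_b](x_\infty)=0$, a contradiction.

Choose $\varepsilon_j\to0$ so that the ranges $I_j$ of $|x_{\varepsilon_j}(t)|^2$ are disjoint intervals in increasing order. Let $\omega:\mathbb R\to\mathbb R$ be a smooth function that equals $\varepsilon_j^{-3}$ on $I_j$ and takes the value $-j$ between $I_j$ and $I_{j+1}$. With $J=ba^\top-ab^\top$, define
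$$\tilde f(x)=f^{\rm tan}(x)+\omega(|x|^2)\,X_{J(h(x)-c)}(x).$$
By Lemma 2.3 and Finsler's lemma, $\tilde f$ satisfies A2 with any positive rate below $q$. Each $x_{\varepsilon_j}$ is a solution of $\dot x=\tilde f(x)$, so (i) and (ii) of Definition 3.2 hold.

Since $\mathbb R^n$ is diffeomorphic to $\mathbb R^p\times\mathfrak H(u)$, each level set is a contractible manifold of positive dimension. It is therefore noncompact and, being closed, unbounded. So $\omega(|x|^2)$ takes every real value on it, which gives (iii).

The plane spanned by $a$ and $b$ is thus essential at $c$. No linear form is injective on a plane. Lemma 2.2 and Proposition 3.3 now exclude a reduction to one output. ∎

**Corollary 4.4.** *Suppose Assumption H holds and $n=p+1$. The following are equivalent.*

1. *Every smooth vector field satisfying A2 on $\mathbb R^n$ with $h$ and $P$ has a reduction to one output on $\mathbb R^n$.*
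2. *The orthogonal distribution of $P$ is involutive.*

*Proof.* Theorem 4.2 shows that item 2 implies item 1. If item 2 fails, some $[X_a,X_b]$ is nonzero at some point. The fields $X_a$ and $X_b$ preserve $\ker dh$ and the metric on it, so their bracket is a Killing field of each level set. On a connected one-dimensional manifold, a Killing field has constant length. Hence Theorem 4.3 applies. ∎

## V. Conclusions

On $\mathbb R^n$ with complete metrics, the multi-output theory of [3] cannot be derived from the single-output theory by output injection. For every $p$, there are systems satisfying A2 and A3 that need all $p$ outputs. Under Assumption H, the reduction to one output does hold on bounded sets with a metric depending on the input, and it holds globally under involutivity. For $n=p+1$, involutivity, the hypothesis that (Q1) was meant to remove, is exactly what a metric needs for the global reduction to hold for all its systems.

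We leave two questions open.

1. Can the metric in Theorem 4.1 always be taken independent of $u$, with the output $y_1$?
2. For $n>p+1$, what happens when the distribution is not involutive, but every bracket $[X_a,X_b]$ has a zero on every level set? Neither Theorem 4.2 nor Theorem 4.3 covers this case.

## References

[1] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on ℝⁿ with a Riemannian metric (Part I)," *IEEE Trans. Automat. Control*, vol. 57, 2012. Corrected version: arXiv:1412.6730.

[2] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on ℝⁿ with a Riemannian metric (Part II)," *IEEE Trans. Automat. Control*, vol. 61, 2016. arXiv:1606.05834.

[3] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on ℝⁿ with a Riemannian metric (Part III)," arXiv:2102.08340, report version of March 17, 2023.

[4] M. Heymann, "Comments 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Automat. Control*, vol. 13, 1968.

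[5] M. L. J. Hautus, "A simple proof of Heymann's lemma," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[6] B. Yi, R. Wang, and I. R. Manchester, "Reduced-order nonlinear observers via contraction analysis and convex optimization," arXiv:2012.06158.

[7] R. Hermann, "A sufficient condition that a mapping of Riemannian manifolds be a fibre bundle," *Proc. Amer. Math. Soc.*, vol. 11, 1960.

[8] R. A. Blumenthal and J. J. Hebda, "De Rham decomposition theorems for foliated manifolds," *Ann. Inst. Fourier*, vol. 33, 1983.

[9] R. W. Brockett, "Control theory and singular Riemannian geometry," in *New Directions in Applied Mathematics*, Springer, 1982.

[10] J. Kurzweil and J. Jarník, "Iterated Lie brackets in limit processes in ordinary differential equations," *Results Math.*, vol. 14, 1988.

[11] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Systems Control Lett.*, vol. 29, 1997.

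## Appendix

### A1. Proof of Lemma 2.3

The geodesic with a tangent initial velocity $v$ stays in its level set. So $P(Y,\gamma')$ vanishes identically, and (2) gives $\mathcal L_YP(v,v)=0$. Since $f-f^{\rm tan}$ is orthogonal, item 1 follows from A2.

The local flow $\phi_t$ of $X_a$ satisfies $h\circ\phi_t=h+ta$. By item 1, it preserves the lengths of paths in level sets.

Suppose the solution from $x$ exists on $[0,T]$. Let $\delta:[0,1]\to\mathfrak H(h(x))$ be a smooth path of length $\ell$ starting at $x$. Consider the set of $s$ for which all solutions from $\delta([0,s])$ exist on $[0,T]$. It contains $0$ and is open in $[0,1]$. All these solutions stay within distance $\ell$ of $\phi_{[0,T]}(x)$, hence in a fixed compact set. By continuous dependence on initial conditions, the set is also closed.

Since level sets are connected, the maximal existence time is therefore a function $T(y)$ of the output alone. It is locally bounded away from zero, because $h$ is open and surjective. If $T(y)$ were finite, then $T(y+ta)=T(y)-t$ would tend to zero as $t\to T(y)$, which is impossible. The same argument applies to $-a$. This proves item 2.

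The inverse of $(h,\Theta_u)$ sends $(y,\zeta)$ to the image of $\zeta$ under the time-one flow of $X_{y-u}$. This map is smooth, and differentiating it at $y=u$ gives item 3. ∎

### A2. Proof of Lemma 3.5

*Completeness and A2.* Since $A$ is bounded, $P$ dominates a positive multiple of the Euclidean metric. So it is complete. Let $f=(\varphi,f_z)$ be the vector field (7). For $v=(0,v_z)$,
$$\mathcal L_fP(v,v)=2v_z^\top\big(\partial_zf_z-A\,\partial_z\varphi\big)v_z=-2|v_z|^2=-2P(v,v).$$
Finsler's lemma gives A2 for every $q\in(0,2)$.

*Geodesic equations.* Let $\gamma=(y,z)$ be a unit-speed geodesic. Put $W=\kappa^2+|z|^2$ and $\mu=z'-A(y)y'$, so that $|\mu|\le1$. The Euler–Lagrange equations are
$$\mu'=|y'|^2z,\qquad(Wy')'=|y'|^2A^\top z+(D-D^\top)y' .$$
Here $D$ is the Jacobian of $y\mapsto A(y)^\top\mu$ at fixed $\mu$, namely
$$D=\frac{J(\mu)}{(1+|y|^2)^2}-\frac{4J(\mu)yy^\top}{(1+|y|^2)^3}.$$
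We have the bounds
$$\|D\|\le\frac{1+5|y|^2}{(1+|y|^2)^3}\le\frac2{1+|y|^2},\qquad\|A\|\le\frac1{2(1+|y|^2)},\qquad\frac{|z|}W\le\frac1{2\kappa}.$$
They give
$$|(Wy')'|\le\theta\,|Wy'|,\qquad\theta=\frac{|y'|}{4\kappa(1+|y|^2)}+\frac4{W(1+|y|^2)} . \tag{13}$$
By Gronwall's lemma, $y'$ either vanishes identically or never vanishes. In particular, the level sets are totally geodesic, and Assumption H holds.

*Condition A3.* Suppose $\gamma$ is minimizing on $[s_3,s_4]$ and $y'$ never vanishes. By (13), the direction $E=y'/|y'|$ satisfies $|E'|\le\theta$.

Let $\Delta(s)$ be the distance from $\gamma(s)$ to the origin. Since $A(ty)y=0$, the broken line through $(0,0)$, $(y,0)$ and $(y,z)$ has length $\kappa|y|+|z|$. So $\Delta\le\kappa|y|+|z|$.

Let $s_0$ minimize $\Delta$ on $[s_3,s_4]$. Because $\gamma$ is minimizing, $|s-s_0|\le\Delta(s)+\Delta(s_0)\le2\Delta(s)$. Hence
$$W(1+|y|^2)\ge\kappa^2+\kappa^2|y|^2+|z|^2\ge\kappa^2+\frac{\Delta^2}2\ge\kappa^2+\frac{(s-s_0)^2}8 .$$
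The second term of $\theta$ therefore has integral at most $8\sqrt2\,\pi/\kappa$.

Put $E_3=E(s_3)$. Suppose the angle between $E$ and $E_3$ first reaches $\pi/4$ at some $s_5\le s_4$. On $[s_3,s_5]$ we have $|y'|\le\sqrt2\,(E_3\cdot y)'$, so
$$\int_{s_3}^{s_5}\frac{|y'|}{1+|y|^2}\,ds\le\sqrt2\int_{s_3}^{s_5}\frac{(E_3\cdot y)'}{1+(E_3\cdot y)^2}\,ds\le\sqrt2\,\pi .$$
Since $33\sqrt2<50=\kappa$, we reach the contradiction
$$\frac\pi4\le\int_{s_3}^{s_5}\theta\,ds\le\frac{33\sqrt2}{\kappa}\cdot\frac\pi4<\frac\pi4 .$$

So any two values of $y'$ on $[s_3,s_4]$ form an acute angle. Therefore
$$\frac d{ds}|y(s)-y(s_3)|^2=2\int_{s_3}^sy'(s)\cdot y'(\sigma)\,d\sigma>0\qquad\forall s\in(s_3,s_4),$$
which is A3. ∎
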